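\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wh}{\hat{w}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Distribution-dependent Bounds for Tuning Ridge Regression Across Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularization coefficient of ridge regression can be learned from a sample of related tasks by minimizing their average validation loss. Balcan, Goyal and Sharma (2025) bound the generalization error of this procedure in terms of the conditioning of the training inputs, with no explicit dependence on the feature dimension. Their proof splits the error into two Rademacher complexities and uses a generalized contraction lemma. We prove their theorem in about a page, without symmetrization, contraction or covering numbers. We set aside the ill-conditioned tasks and bound each increment of the error by its standard deviation. These bounds telescope, and one application of McDiarmid's inequality finishes the proof. The resulting bound is sharper: one of the four original terms disappears, as does a logarithmic factor. The argument also extends to lasso and the elastic net.
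\end{abstract}

\section{Introduction}\label{sec:intro}
The accuracy of regularized linear regression depends on how strongly one regularizes. Given inputs $X\in\R^{d\times n}$ and outputs $y\in\R^n$, ridge regression \citep{hoerl} minimizes $\|X^\intercal w-y\|^2+\lambda\|w\|^2$ and leaves the choice of $\lambda$ to the user. When $T$ tasks from a common distribution are available, a natural choice is the empirical risk minimizer (ERM), the value with the smallest average validation loss. The question is how this value compares, on a new task, with the best fixed $\lambda$.

The main result of \citet[Theorem 3.2]{bgs} answers this for every bounded Lipschitz loss. Their bound depends on the smallest non-zero eigenvalue of $XX^\intercal$ instead of on $d$. They prove it by separating the randomness of the training data from that of the validation data and bounding a Rademacher complexity for each. We show that neither step is needed. Since $\lambda$ is a single real number, the error can be added up along the line, and each increment is an ordinary average of $T$ independent variables.

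\paragraph{Summary of contributions.}
\begin{itemize}[leftmargin=*]
\item We give a short proof of the main theorem of \citet{bgs}, under the same assumptions and with a smaller bound (Theorem~\ref{thm:ridge}). The entire proof is in Section~\ref{sec:ridge}. Their theorem for well-specified tasks follows with no further work.
\item As a by-product, Section~\ref{sec:en} applies the same lemma to lasso and the elastic net. Our elastic net bound has a logarithmic term that theirs lacks. We show by example that their statement does not hold for all bounded Lipschitz losses. The ridge result does not depend on this section.
\end{itemize}

\paragraph{Technical novelty.} The proof departs from that of \citet{bgs} in two ways.
\begin{enumerate}[leftmargin=*]
\item A telescoping sum of standard deviations replaces symmetrization and contraction.
\item A fixed eigenvalue threshold replaces the smallest eigenvalue in the sample. That minimum couples the tasks, and the earlier proof deals with it by conditioning on the sample and introducing Rademacher signs. With a fixed threshold the summands stay independent, so we can compute variances directly.
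\end{enumerate}
We keep one ingredient of their argument, the Lipschitz estimate for the ridge path in the proof of their Lemma H.3. We rederive it in one line as Equation~\eqref{eq:path}.

\subsection{Informal results and key insights}
Let $l_v(\lambda)$ be the expected validation loss on a new task and $\lambda^*$ its minimizer. Let $V(\cdot)$ denote the smallest non-zero eigenvalue.

\begin{theorem}[Informal Theorem~\ref{thm:ridge}]
Suppose the loss is $L$-Lipschitz with values in $[0,C]$, that $\|Xy\|\le M$, and that validation inputs have norm at most $1$. With probability at least $1-\delta$,
\[
l_v(\lambda_{ERM})-l_v(\lambda^*)\le \frac{2ML\Lambda_D^T}{\sqrt T}+O\left(C\sqrt{\frac{\ln(2/\delta)}{T}}\right),
\qquad \Lambda_D^T=\E\Big[\max_{t\le T}\frac{1}{V(X^tX^{t\intercal})}\Big].
\]
\end{theorem}

Two observations explain the bound.
\begin{itemize}[leftmargin=*]
\item On tasks with $V(XX^\intercal)\ge\tau$, the loss is $ML$-Lipschitz in $1/(\tau+\lambda)$, which runs monotonically through an interval of length $1/\tau$. Centering and averaging over $T$ tasks shrinks the expected size of every increment by a factor $\sqrt T$. The increments therefore add up to at most $ML/(\tau\sqrt T)$.
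\item For $\tau=1/(2\Lambda_D^T)$, Markov's inequality says that all $T$ tasks clear the threshold with probability at least $1/2$. A single task therefore misses it with probability at most $1/T$, and such tasks cost only $O(C/T)$.
\end{itemize}

\subsection{Related work}
\textbf{Tuning regularized regression across tasks.} \citet{enet} introduced this setting, and they and \citet{pdim} gave distribution-independent guarantees through the pseudo-dimension. Recent pseudo-dimension bounds cover several hyperparameters \citep{le,nguyen} and gradient-based solvers \citep{goyal}. \citet{sharma} studies the computational cost of ERM, and also exploits strong convexity when tuning the L1 penalty at a fixed L2 penalty. The closest work to ours is \citet{bgs}, and we know of no other proof of their theorem. Our references to their numbered statements follow the arXiv version.

\textbf{Smoothness in the hyperparameter.} For a single task, \citet{feng} show that penalized estimators are Lipschitz in their penalties and deduce oracle inequalities for split-sample validation. \citet{patil} use derivative bounds in $\lambda$ to prove that cross-validation for ridge regression is uniformly consistent.

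\textbf{Suprema of random processes.} Our tools are classical, and we claim only their use for this theorem. Bounding a function by one of its values plus its total variation is the idea of the one-dimensional Sobolev inequality, which \citet{gallagher} used for a short proof of the large sieve inequality. Truncating before taking second moments is standard in proofs of the law of large numbers. Applying McDiarmid's inequality to a supremum is standard in learning theory \citep{bm}.

\section{Problem setting and notation}\label{sec:notation}
We use the model of \citet{bgs}. A task $z=(X,y,X_v,y_v)$ has $n$ training inputs, the columns of $X$, and $n_v$ validation inputs, the columns $X_v^{(i)}$ of $X_v$. To sample a task, one draws a map $f\sim D_{\mathcal F}$, inputs $x\sim D_{\mathcal X}$ in $\R^d$ and noise variables $\epsilon\sim D_E$, all independently, and labels each input by $f(x,\epsilon)$. We write $(x_v,y_v)$ for a generic validation example. The sample $S=(z^1,\dots,z^T)$ consists of $T$ independent tasks.

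For an estimator $\wh_\lambda=\wh_\lambda(X,y)$, the loss on one task, the empirical validation loss and the expected validation loss are
\[
g(\lambda,z)=\frac1{n_v}\sum_{i=1}^{n_v} l\big(X_v^{(i)\intercal}\wh_\lambda,\,y_v^{(i)}\big),\qquad
l_v(\lambda,S)=\frac1T\sum_{t=1}^T g(\lambda,z^t),\qquad
l_v(\lambda)=\E\, g(\lambda,z).
\]
Let $\lambda_{ERM}$ be any minimizer of $l_v(\cdot,S)$, and $\lambda^*$ a fixed minimizer of $l_v(\cdot)$.

We write $V(\cdot)$ for the smallest non-zero eigenvalue, with $V(0)=\infty$, and set
\[
M=\sup\|Xy\|,\qquad b_v=\sup\|x_v\|,\qquad \Lambda_D^T=\E\Big[\max_{t\le T}1/V(X^tX^{t\intercal})\Big],
\]
with suprema over the support. We take these to be finite, since otherwise the bound is vacuous. We also take $\Lambda_D^T>0$, since otherwise $X=0$ almost surely and all $\lambda$ have the same loss.

\section{Sample complexity of tuning Ridge Regularization}\label{sec:ridge}
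We state the main result in Theorem~\ref{thm:ridge} and deduce it from Lemma~\ref{lem:line}.

\begin{definition}[Ridge Estimator]
For $\lambda\ge0$, let $\wh_\lambda=(XX^\intercal+\lambda I)^{-1}Xy$. If $\lambda=0$ and $XX^\intercal$ is singular, the inverse is taken on the column space of $X$. This gives the minimum-norm least squares solution.
\end{definition}

We assume the following for all tasks in the support and all hyperparameter values $\lambda,\mu$.

\begin{assumption}[Boundedness]\label{as:bound}
$0\le l(x_v^\intercal\wh_\lambda,y_v)\le C$.
\end{assumption}
\begin{assumption}[Lipschitzness]\label{as:lips}
$|l(x_v^\intercal\wh_\lambda,y_v)-l(x_v^\intercal\wh_\mu,y_v)|\le L\,|x_v^\intercal(\wh_\lambda-\wh_\mu)|$.
\end{assumption}

\begin{remark}
These are the assumptions of \citet{bgs}. They leave non-negativity of the loss implicit, and use it when they apply Hoeffding's inequality on $[0,C]$.
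\end{remark}

\begin{theorem}\label{thm:ridge}
Under Assumptions~\ref{as:bound} and~\ref{as:lips}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
l_v(\lambda_{ERM})-l_v(\lambda^*)\le
\frac{2ML\Lambda_D^T}{\sqrt T}\,\E\|x_v\|+\frac{MLb_v\Lambda_D^T}{\sqrt{n_vT}}+\frac{2C}{T}+C\sqrt{\frac{2\ln(1/\delta)}{T}}.
\end{equation}
In particular, on the same event we have the bound of \citet[Theorem 3.2]{bgs}:
\begin{align}
l_v(\lambda_{ERM})-l_v(\lambda^*)&\le \frac{2ML\Lambda_D^T}{\sqrt T}\,\E\|x_v\|
+\frac{2L}{\sqrt{n_vT}}\sqrt{\E\|x_v\|^2}\;\E\Big[\|y\|/\sqrt{V(XX^\intercal)}\Big]\nonumber\\
&\quad+\frac{2MLb_v\Lambda_D^T}{\sqrt{n_vT}}\sqrt{\frac{\log(4T/\delta)}{2}}+5C\sqrt{\frac{\ln(16/\delta)}{2T}}.\label{eq:bgs}
\end{align}
\end{theorem}

For a function $h(\lambda,z)$, measurable in $z$, write
\[
\Delta_h(\lambda)=\E\,h(\lambda,z)-\frac1T\sum_{t=1}^T h(\lambda,z^t).
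\]

\begin{lemma}\label{lem:line}
Let $h(\lambda,z)\in[-C,C]$ be continuous in $\lambda$ on an interval $J$, and let $\phi:J\to[0,1]$ be monotone. Let $\G$ be a set of tasks with $\Pr(z\notin\G)=p$, and suppose that
\[
|h(\lambda,z)-h(\mu,z)|\le K(z)\,|\phi(\lambda)-\phi(\mu)|\qquad\text{for all } z\in\G \text{ and } \lambda,\mu\in J.
\]
Then with probability at least $1-\delta$,
\[
\sup_{\lambda\in J}\Delta_h(\lambda)\le\sqrt{\frac{\E K^2}{T}}+2Cp+C\sqrt{\frac{2\ln(1/\delta)}{T}}.
\]
\end{lemma}

\begin{proof}
Let $u=h\cdot\mathbf 1[z\in\G]$. The increment $\Delta_u(\lambda)-\Delta_u(\mu)$ is an average of $T$ independent centered variables, each of variance at most $|\phi(\lambda)-\phi(\mu)|^2\,\E K^2$. Its expected absolute value is therefore at most $|\phi(\lambda)-\phi(\mu)|\sqrt{\E K^2/T}$. For any $\lambda_0<\dots<\lambda_k$ in $J$,
\[
\E\max_j\Delta_u(\lambda_j)\le\E\,\Delta_u(\lambda_0)+\sum_{j=1}^k\E\,\big|\Delta_u(\lambda_j)-\Delta_u(\lambda_{j-1})\big|\le\sqrt{\frac{\E K^2}{T}},
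\]
because $\E\,\Delta_u(\lambda_0)=0$ and the increments of the monotone function $\phi$ telescope. Let these finite sets increase to a dense subset of $J$. Since $\Delta_u$ is bounded and continuous, the same bound holds for $\E\sup\Delta_u$.

Next, $|h-u|\le C\cdot\mathbf 1[z\notin\G]$ gives $\E\sup\Delta_h\le\E\sup\Delta_u+2Cp$. Finally, replacing one task changes $\sup\Delta_h$ by at most $2C/T$, so McDiarmid's inequality (Theorem~\ref{thm:mcd}) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Take $h(\lambda,z)=g(\lambda,z)-g(\lambda^*,z)\in[-C,C]$. Its sample mean at $\lambda_{ERM}$ is at most $0$, so $l_v(\lambda_{ERM})-l_v(\lambda^*)\le\sup_{\lambda\ge0}\Delta_h(\lambda)$.

Let $H$ be the restriction of $XX^\intercal$ to the column space of $X$, which contains $Xy$. The eigenvalues of $H$ are at least $V(XX^\intercal)>0$, so $\wh_\lambda=(H+\lambda I)^{-1}Xy$, and hence $h$, is continuous in $\lambda\ge0$. Fix $\tau>0$ and let $\G=\{z:V(XX^\intercal)\ge\tau\}$. On $\G$,
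\begin{equation}\label{eq:path}
\|\wh_\lambda-\wh_\mu\|=|\lambda-\mu|\,\big\|(H+\lambda I)^{-1}(H+\mu I)^{-1}Xy\big\|
\le M\left|\frac1{\tau+\lambda}-\frac1{\tau+\mu}\right|.
\end{equation}
Put $A=\frac1{n_v}\sum_i\|X_v^{(i)}\|$. Assumption~\ref{as:lips} gives $|h(\lambda,z)-h(\mu,z)|\le LA\|\wh_\lambda-\wh_\mu\|$, so Lemma~\ref{lem:line} applies with $\phi(\lambda)=\tau/(\tau+\lambda)$ and $K=MLA/\tau$. With probability at least $1-\delta$,
\begin{equation}\label{eq:tau}
l_v(\lambda_{ERM})-l_v(\lambda^*)\le\frac{ML\sqrt{\E A^2}}{\tau\sqrt T}+2Cp+C\sqrt{\frac{2\ln(1/\delta)}{T}},
\qquad p=\Pr\big(V(XX^\intercal)<\tau\big).
\end{equation}
Now choose $\tau=1/(2\Lambda_D^T)$. By independence of the tasks and Markov's inequality,
\begin{equation}\label{eq:markov}
e^{-pT}\ge(1-p)^T=\Pr\Big(\max_t 1/V(X^tX^{t\intercal})\le2\Lambda_D^T\Big)\ge\frac12,\qquad\text{so}\qquad p\le\frac1T.
\end{equation}
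Since $A$ averages $n_v$ i.i.d.\ variables in $[0,b_v]$, its variance is at most $b_v^2/(4n_v)$, and so
\begin{equation}\label{eq:A}
\sqrt{\E A^2}\le\E\|x_v\|+\frac{b_v}{2\sqrt{n_v}}.
\end{equation}
Substituting into \eqref{eq:tau} proves \eqref{eq:main}.

To obtain \eqref{eq:bgs}, note that its second term is non-negative, that $2\sqrt{\log(4T/\delta)/2}\ge1$, and that each of the last two terms of \eqref{eq:main} is at most $2C\sqrt{\ln(16/\delta)/(2T)}$.
\end{proof}

\subsection{Well-specified tasks}
For tasks with $y=X^\intercal w^*+\epsilon$, \citet[Theorem 3.4]{bgs} use a separate lemma to replace the last expectation in the second term of \eqref{eq:bgs} by $\E[\|w^*\|+\|\epsilon\|/\sqrt{V(XX^\intercal)}]$. That term is absent from \eqref{eq:main}, so Theorem~\ref{thm:ridge} implies this version too.

\paragraph{Discussion and comparison with previous work.}
\begin{enumerate}[leftmargin=*]
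\item The original proof runs through Theorem G.1 and Lemmas H.1--H.3 of \citet{bgs}. It uses two symmetrizations, three contraction steps, Khintchine's inequality, two applications each of the McDiarmid and Hoeffding inequalities, and a union bound over tasks. Of these, we keep one application of McDiarmid's inequality. The second term of \eqref{eq:bgs} comes from their splitting of the error, and the factor $\sqrt{\log(4T/\delta)}$ from their union bound, which is why both disappear.
\item Independence of the examples within a task enters only in \eqref{eq:A}. Since $A\le b_v$ always, \eqref{eq:main} holds for arbitrary i.i.d.\ tasks if its first two terms are replaced by $2MLb_v\Lambda_D^T/\sqrt T$.
\item Equation~\eqref{eq:tau} holds for every fixed $\tau>0$, so it is informative even when $\Lambda_D^T=\infty$. For example, with $\tau=T^{-1/4}$ it tends to zero for every task distribution with $M,b_v<\infty$.
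\end{enumerate}

\section{Extension to tuning LASSO and Elastic Net}\label{sec:en}
Lemma~\ref{lem:line} is not specific to ridge regression, and we now apply it to the L1 penalty. The proofs for this section are in Appendix~\ref{app:en}.

\begin{definition}[LASSO and Elastic Net Estimators]
For $\lambda=(\lambda_1,\lambda_2)$ with $\lambda_1\in[\underline\Lambda_1,\overline\Lambda_1]\subset[0,\infty)$ and $\overline\Lambda_1>0$, let
\[
\wh_\lambda=\argmin_w\|X^\intercal w-y\|^2+\lambda_1\|w\|_1+\lambda_2\|w\|^2.
\]
For LASSO we fix $\lambda_2=\underline\Lambda_2=0$. For the Elastic Net we also tune $\lambda_2\in[\underline\Lambda_2,\infty)$, where $\underline\Lambda_2>0$.
\end{definition}

\begin{theorem}\label{thm:en}
Let $\kappa(X)\ge0$ be the smallest eigenvalue of $XX^\intercal$. Suppose that Assumptions~\ref{as:bound} and~\ref{as:lips} hold and that $\tilde\Lambda=\E[\max_t1/(\kappa(X^t)+\underline\Lambda_2)]$ is finite. With probability at least $1-\delta$,
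\[
l_v(\lambda_{ERM})-l_v(\lambda^*)\le\frac{L\overline\Lambda_1\tilde\Lambda\sqrt d}{\sqrt T}\left(\E\|x_v\|+\frac{b_v}{2\sqrt{n_v}}\right)+\frac{cC}{T}+C\sqrt{\frac{2\ln(N/\delta)}{T}}.
\]
Here $c=2$ and $N=1$ for LASSO, while $c=4$ and $N=1+\lfloor MLb_vT/(C\underline\Lambda_2)\rfloor$ for the Elastic Net.
\end{theorem}

\citet{bgs} state their bounds with a maximum over feature subsets. When $XX^\intercal$ is invertible, eigenvalue interlacing shows that their quantity equals $\tilde\Lambda$. The LASSO case then recovers their Theorem 4.1, provided its $b_v$ term is read with the factor $\sqrt d$ that it carries in their Lemma J.3.

Their Elastic Net bound (their Theorem 4.2) has no counterpart of our $\ln N$. The next example shows that tuning $\lambda_2$ does require an additional term.

\begin{proposition}\label{prop:counter}
For every $T$ there is a bounded data distribution with $d=n=1$, and an $L$-Lipschitz loss with values in $[0,1]$, with the following property. For $\underline\Lambda_2=1$, every $n_v$ and every range $[\underline\Lambda_1,\overline\Lambda_1]$, every Elastic Net ERM satisfies $l_v(\lambda_{ERM})-l_v(\lambda^*)\ge\frac12-6L\overline\Lambda_1$ with probability one.
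\end{proposition}

\begin{remark}
The first term of their Elastic Net bound is proportional to $\overline\Lambda_1$ (printed as $\overline\Lambda$; see their Lemma K.2), and the second to $n_v^{-1/2}$. As $\overline\Lambda_1\to0$ and $n_v\to\infty$, the bound tends to $5C\sqrt{\ln(16/\delta)/(2T)}$, which is below $0.47$ for $C=1$, $\delta=1/2$ and $T=200$. So it does not hold as stated for all bounded Lipschitz losses. The example uses an oscillating loss and says nothing about the squared loss.
\end{remark}

\section{Discussion and future work}
The distribution-dependent guarantee for tuning ridge regression follows from the smoothness of the ridge path and the variance of an average. The telescoping step uses the order of the real line, which is why a second hyperparameter costs us a grid and a logarithm. It would be interesting to find an equally short argument that avoids this logarithm. We have also not determined whether \eqref{eq:tau}, optimized over $\tau$, is tight for natural distributions under the squared loss.

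\appendix

\section{Background}
The following is the only cited result that our proofs use.

\begin{theorem}[McDiarmid's Inequality \citep{mcd}]\label{thm:mcd}
Let $z^1,\dots,z^T$ be independent. Let $F$ be a measurable real function of them that changes by at most $b$ when any one argument is replaced. Then with probability at least $1-\delta$,
\[
F\le\E F+b\sqrt{T\ln(1/\delta)/2}.
\]
\end{theorem}

\section{Proofs for tuning LASSO and the Elastic Net}\label{app:en}

\begin{proof}[Proof of Theorem~\ref{thm:en}]
We start with the usual stability estimate for strongly convex problems. The solution $w=\wh_\lambda$ satisfies
\[
(XX^\intercal+\lambda_2I)w+\tfrac{\lambda_1}2s=Xy
\]
for some subgradient $s\in[-1,1]^d$ of $\|\cdot\|_1$ at $w$. Taking the inner product with $w$ gives $\lambda_2\|w\|\le M$. Subtracting the corresponding equation for $w'=\wh_{\lambda'}$ gives
\[
(XX^\intercal+\lambda_2I)(w-w')+\tfrac{\lambda_1}2(s-s')=(\lambda_2'-\lambda_2)w'+\tfrac{\lambda_1'-\lambda_1}2s'.
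\]
Take the inner product with $w-w'$. Since $(s-s')^\intercal(w-w')\ge0$ by convexity,
\begin{equation}\label{eq:stab}
(\kappa(X)+\lambda_2)\,\|w-w'\|\le|\lambda_2-\lambda_2'|\,\|w'\|+\tfrac{\sqrt d}2\,|\lambda_1-\lambda_1'|.
\end{equation}

As before, it suffices to bound $\sup\Delta_h$ for $h(\lambda,z)=g(\lambda,z)-g(\lambda^*,z)$. Fix $\lambda_2$. Since $\tilde\Lambda<\infty$, we have $\kappa(X)+\lambda_2>0$ almost surely, so $h$ is continuous in $\lambda_1$ by \eqref{eq:stab}. Let $\G=\{z:\kappa(X)+\underline\Lambda_2\ge1/(2\tilde\Lambda)\}$. The argument of \eqref{eq:markov} gives $p\le1/T$. On $\G$, changing only $\lambda_1$ gives $\|w-w'\|\le\tilde\Lambda\sqrt d\,|\lambda_1-\lambda_1'|$. So Lemma~\ref{lem:line} applies with $\phi=\lambda_1/\overline\Lambda_1$ and $K=L\overline\Lambda_1\tilde\Lambda\sqrt d\,A$. Together with \eqref{eq:A}, this proves the LASSO case.

For the Elastic Net, apply this with $\delta/N$ at each of the values $\lambda_2=N\underline\Lambda_2/j$, $j=1,\dots,N$, and take a union bound. When $\lambda_1=\lambda_1'$, Equation~\eqref{eq:stab} and $\|w'\|\le M/\lambda_2'$ give $\|w-w'\|\le M|1/\lambda_2-1/\lambda_2'|$. Rounding $1/\lambda_2$ to this grid therefore changes $h$ by at most $MLb_v/(N\underline\Lambda_2)\le C/T$, and changes $\Delta_h$ by at most $2C/T$.
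\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let every input equal $1$. Each task draws $w$ uniformly from a set $W\subset[1,2]$ of size $4T$, and all its labels equal $w$. With $r=1/(1+\lambda_2)\in(0,\frac12]$, the prediction is $r\max(w-\lambda_1/2,0)$, which is within $\overline\Lambda_1$ of $rw$.

List the $T$-element subsets of $W$ as $B_1,\dots,B_m$, and fix knots $0<r_0<\dots<r_m\le\frac12$. Set $\psi(r_0,w)=\frac14$ and $\psi(r_j,w)=\mathbf 1[w\notin B_j]$ for $j\ge1$. Extend $\psi$ linearly between knots and by constants outside them. The loss $l(q,w)=\psi(q/w,w)$ takes values in $[0,1]$ and is $L$-Lipschitz in $q$ for some finite $L$.

Let $P(r)$ and $\hat P(r)$ be the population and sample means of $\psi(r,\cdot)$. They are within $\eta=L\overline\Lambda_1$ of $l_v(\lambda)$ and $l_v(\lambda,S)$ respectively. We have $P+2\hat P\ge\frac34$ at every knot, and hence everywhere. Some $B_j$ contains all the sampled values of $w$, so $\hat P(r_j)=0$. Any ERM therefore has $\hat P\le2\eta$, which gives $l_v(\lambda_{ERM})\ge\frac34-5\eta$. On the other hand, $l_v(\lambda^*)\le P(r_0)+\eta=\frac14+\eta$.
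\end{proof}

\end{document}
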